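\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]
\newcommand{\qed}{\hfill $\square$}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\T}{\mathcal T}
\newcommand{\eps}{\varepsilon}

\title{Interpolation in factored multi-marginal optimal transport\\ via rounding to product couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Several optimal transport (OT) problems used in machine learning are multi-marginal problems in which the coupling must be a tensor product. Tran, Janati, Redko, Flamary and Courty relaxed this constraint with a Kullback-Leibler penalty and proved that the relaxation interpolates between the unconstrained and the factored problems. In this paper, we give a simpler proof of their theorem. We replace the compactness argument by one chain of inequalities, which compares a minimiser with the product of its own marginals. The chain needs only Taylor's formula and the Cauchy-Schwarz inequality, and it gives a rate of convergence. We also revisit their corollary on the Gromov-Wasserstein distance, whose last assertion needs a correction.
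\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MMOT) looks for the cheapest joint distribution with several prescribed marginals \citep{Gangbo98}. Requiring given groups of coordinates to be independent leads to factored MMOT. This non-convex problem contains CO-Optimal transport (COOT) \citep{Redko20}, and hence a lower bound of the Gromov-Wasserstein (GW) distance \citep{Memoli11}. \citet{Tran21} introduced it together with a relaxation, called MMOT-DC, in which dependence between the groups is penalized with a weight $\eps$. Their main theoretical result (Proposition 3.2 there) is that the values and minimisers of MMOT-DC approach those of MMOT as $\eps\to0$, and those of factored MMOT as $\eps\to\infty$.

The first limit is a direct sandwich, and the work lies in the second. The simplest earlier proof we know is the classical argument for penalty methods \citep{Fiacco68}, which \citet{Tran21} follow. One shows that the penalty tends to zero, extracts a convergent subsequence of minimisers, passes to the limit inside the penalty to get feasibility, and then identifies the limit of the values. Entropic OT with two marginals is usually treated by compactness as well \citep[Proposition 4.1]{Peyre19}. In other areas, it is common to replace a weakly dependent distribution by the product of its marginals and to bound the error by mutual information. This is done in the rounding of semidefinite programs \citep{Raghavendra12} and in generalization bounds \citep{Russo16,Xu17}. It is also classical to compare a penalty with the distance to the feasible set when the objective is Lipschitz \citep{Burke91,Dolgopolik}. We borrow these two ideas.

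\paragraph{Contributions} We prove the interpolation theorem in full, for every real cost tensor and without invoking any earlier result on OT. The steps listed above are replaced by the single chain \eqref{chain}, which also shows that the error is $O(1/\eps)$. The same comparison gives the limit of the values as $\eps\to\infty$ on arbitrary measurable spaces. We then turn to the corollary of \citet{Tran21} on GW and COOT. Its first two assertions already have a very short proof going back to \citet{Konno76}, which we recall and do not claim to improve. We show that its third assertion is false for general cost tensors, and prove a corrected form.

\section{Preliminary notions}

\paragraph{Notations.} Fix probability vectors $\mu_n\in\mathbb R^{a_n}$ for $n=1,\dots,N$. The set $U(\mu)$ consists of the nonnegative tensors in $\mathbb R^{a_1\times\dots\times a_N}$ with marginals $\mu_1,\dots,\mu_N$. We use the Frobenius inner product $\langle\cdot,\cdot\rangle$ and its norm $\|\cdot\|$. For probability tensors $P$ and $Q$, the Kullback-Leibler divergence is
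\[
\KL(P|Q)=\sum_{i:\,P_i>0}P_i\log\frac{P_i}{Q_i},
\]
with the value $+\infty$ if $P_i>0=Q_i$ for some multi-index $i$.

\paragraph{Multi-marginal OT.} Let $C\in\mathbb R^{a_1\times\dots\times a_N}$ be a cost tensor, whose entries may have either sign. The value of MMOT is
\[
V_0=\inf_{P\in U(\mu)}\langle C,P\rangle .
\]

\section{Rounding in Factored Multi-marginal Optimal Transport}

This section explains the idea of the proof, recalls the two problems of \citet{Tran21} and states the results. All proofs are in the Appendix.

\subsection{Motivation}

In a general penalty method, one takes a limit of penalized minimisers in order to produce a feasible point. Here a feasible point is available for every $\eps$, namely the product of the group marginals of the minimiser. If this product lies at distance $r$, moving to it raises the transport cost by at most $\|C\|r$ and saves a penalty of at least $\eps r^2/2$. A minimiser cannot gain from the move, so $r\le2\|C\|/\eps$.

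\subsection{The factored problem and its relaxation}

\begin{definition}[Rounding]
Let $\T=(\T_1,\dots,\T_M)$ be a partition of $(1,\dots,N)$ into consecutive nonempty tuples. For $P\in U(\mu)$, let $P_{\#\T_m}$ be the sum of $P$ over the indices outside $\T_m$. The \underline{rounding} of $P$ is
\[
P_{\#\T}=P_{\#\T_1}\otimes\dots\otimes P_{\#\T_M}.
\]
\end{definition}

\begin{definition}[Factored MMOT and MMOT-DC]
Let $U_\T$ be the set of $P\in U(\mu)$ of the form $P_1\otimes\dots\otimes P_M$, where $P_m$ is a probability tensor in the indices of $\T_m$. For $\eps>0$, put $J_\eps(P)=\langle C,P\rangle+\eps\,\KL(P|P_{\#\T})$. The values of factored MMOT (F-MMOT) and of MMOT-DC are
\[
V_\infty=\inf_{P\in U_\T}\langle C,P\rangle
\qquad\text{and}\qquad
V_\eps=\inf_{P\in U(\mu)}J_\eps(P).
\]
\end{definition}

The marginals of a product of probability tensors are its factors. Therefore
\begin{equation}\label{round}
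P_{\#\T}\in U_\T\ \text{ for all }P\in U(\mu),
\qquad\text{and}\qquad
P_{\#\T}=P\ \text{ for all }P\in U_\T .
\end{equation}
Moreover, $P_{\#\T}$ is positive wherever $P$ is, so $J_\eps$ is finite on $U(\mu)$.

\subsection{Interpolation and related properties}

We can now state the main result. Apart from the estimates \eqref{rates}, it is Proposition 3.2 of \citet{Tran21}.

\begin{theorem}[Interpolation]\label{main}
For each $\eps>0$, choose any minimiser $P_\eps$ of $J_\eps$ on $U(\mu)$.
\begin{enumerate}
\item As $\eps\to\infty$, $V_\eps\to V_\infty$ and every cluster point of $(P_\eps)$ solves F-MMOT. More precisely, for all $\eps>0$,
\begin{equation}\label{rates}
\|P_\eps-(P_\eps)_{\#\T}\|\le\frac{2\|C\|}{\eps},
\qquad
V_\infty-\frac{2\|C\|^2}{\eps}\le\langle C,P_\eps\rangle\le V_\eps\le V_\infty .
\end{equation}
\item As $\eps\to0$, $V_\eps\to V_0$ and every cluster point of $(P_\eps)$ solves MMOT.
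\end{enumerate}
\end{theorem}

Since no subsequence is extracted, the comparison also works where compactness is unavailable and minimisers may not exist. The definitions above make sense for probability measures on measurable spaces, with $\langle C,P\rangle=\int C\,dP$. Pinsker's inequality then gives the following bound. For $M=2$, it also follows from the decoupling estimate of \citet[Lemma 1]{Xu17}.

\begin{proposition}[General marginals]\label{general}
Let $\mu_1,\dots,\mu_N$ be probability measures on arbitrary measurable spaces. Let $C$ be a bounded measurable function on their product, and put $\Delta=\sup C-\inf C$. Then
\[
0\le V_\infty-V_\eps\le\frac{\Delta^2}{8\eps}\qquad\text{for all }\eps>0,
\]
and the constant $1/8$ cannot be lowered.
\end{proposition}

\paragraph{Back to the GW distance.} Let $C_x\in\mathbb R^{n_x\times n_x}$ and $C_y\in\mathbb R^{n_y\times n_y}$ be similarity matrices on two finite sets carrying probability vectors $\mu_x$ and $\mu_y$. A loss $\ell$ induces the cost tensor $L_{ijkl}=\ell\big((C_x)_{ik},(C_y)_{jl}\big)$, which we view as a matrix with rows $(i,j)$ and columns $(k,l)$. With $\Lambda(Q,Q')=\langle L,Q\otimes Q'\rangle$, the two problems are
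\[
\mathrm{GW}=\min_{Q\in U(\mu_x,\mu_y)}\Lambda(Q,Q),
\qquad
\mathrm{COOT}=\min_{Q_s,Q_f\in U(\mu_x,\mu_y)}\Lambda(Q_s,Q_f).
\]
Thus COOT is F-MMOT for $C=L$, $\mu=(\mu_x,\mu_y,\mu_x,\mu_y)$ and $\T=((1,2),(3,4))$. We call $L$ conditionally negative definite (CND) if it is symmetric and $\Lambda(\xi,\xi)\le0$ whenever the entries of $\xi$ sum to zero.

The first two assertions of Corollary 3.3 in \citet{Tran21} are as follows. They can be proved without the relaxation, by the polarization argument of \citet{Konno76}; see \citet{Redko20}, \citet{Sejourne21} and \citet[Section 3.4]{Vayer26} for its use in OT.

\begin{proposition}[Tightness, known]\label{tight}
If $L$ is CND, then $\mathrm{GW}=\mathrm{COOT}$, and both members of any optimal pair $(Q_s,Q_f)$ for COOT are optimal for GW.
\end{proposition}

The third assertion is that $Q_s=Q_f$ if, in addition, the entrywise exponential $K_\eps=\exp(-L/\eps)$ is strictly positive definite for all $\eps>0$. The argument of \citet{Tran21} treats the pairs that arise as cluster points of minimisers of MMOT-DC. This restriction cannot be dropped in general.

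\begin{proposition}[Equality of the two couplings]\label{equal}
Consider the hypothesis \textup{(H)}: $L$ is CND and $K_\eps$ is strictly positive definite for all $\eps>0$.
\begin{enumerate}
\item There is an instance with $\ell(a,b)=|a-b|$ in which \textup{(H)} holds and COOT has an optimal pair with $Q_s\ne Q_f$.
\item Under \textup{(H)}, every minimiser $P_\eps$ of MMOT-DC satisfies $(P_\eps)_{\#\T_1}=(P_\eps)_{\#\T_2}$. Hence every cluster point as $\eps\to\infty$ has the form $Q\otimes Q$, with $Q$ optimal for GW.
\item If $\ell(a,b)=(a-b)^2$ and $C_x,C_y$ are symmetric, then \textup{(H)} forces $\min(n_x,n_y)=1$. There is then only one coupling, so $Q_s=Q_f$.
\end{enumerate}
\end{proposition}

\section{Discussion and conclusion}

The interpolation property of MMOT-DC follows from comparing a minimiser with its rounding. Relative to the original proof, we no longer need monotonicity in $\eps$, a comparison with the fully independent coupling, the extraction of a subsequence, or a passage to the limit inside the KL divergence. The limit $\eps\to0$ was already elementary, and we only shorten it. As in the original work, the results concern global minimisers. It would be useful to know what remains true for the stationary points returned by the difference of convex algorithm.

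\begin{thebibliography}{99}

\bibitem[Burke(1991)]{Burke91}
J.~V. Burke. An exact penalization viewpoint of constrained optimization. \emph{SIAM J. Control Optim.}, 29(4):968--998, 1991.

\bibitem[Dolgopolik(2018)]{Dolgopolik}
M.~V. Dolgopolik. A unifying theory of exactness of linear penalty functions. arXiv:1802.00404, 2018.

\bibitem[Feydy et~al.(2019)]{Feydy19}
J.~Feydy, T.~S\'ejourn\'e, F.-X. Vialard, S.~Amari, A.~Trouv\'e, and G.~Peyr\'e. Interpolating between optimal transport and MMD using Sinkhorn divergences. In \emph{AISTATS}, 2019.

\bibitem[Fiacco and McCormick(1968)]{Fiacco68}
A.~V. Fiacco and G.~P. McCormick. \emph{Nonlinear Programming: Sequential Unconstrained Minimization Techniques}. Wiley, 1968.

\bibitem[Gangbo and \'Swi\k{e}ch(1998)]{Gangbo98}
W.~Gangbo and A.~\'Swi\k{e}ch. Optimal maps for the multidimensional Monge-Kantorovich problem. \emph{Comm. Pure Appl. Math.}, 51(1):23--45, 1998.

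\bibitem[Konno(1976)]{Konno76}
H.~Konno. Maximization of a convex quadratic function under linear constraints. \emph{Math. Programming}, 11:117--127, 1976.

\bibitem[M\'emoli(2011)]{Memoli11}
F.~M\'emoli. Gromov-Wasserstein distances and the metric approach to object matching. \emph{Found. Comput. Math.}, 11:417--487, 2011.

\bibitem[Peyr\'e and Cuturi(2019)]{Peyre19}
G.~Peyr\'e and M.~Cuturi. Computational optimal transport. \emph{Found. Trends Mach. Learn.}, 11:355--607, 2019.

\bibitem[Raghavendra and Tan(2012)]{Raghavendra12}
P.~Raghavendra and N.~Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. In \emph{SODA}, 2012.

\bibitem[Redko et~al.(2020)]{Redko20}
I.~Redko, T.~Vayer, R.~Flamary, and N.~Courty. CO-Optimal transport. In \emph{NeurIPS}, 2020.

\bibitem[Russo and Zou(2016)]{Russo16}
D.~Russo and J.~Zou. Controlling bias in adaptive data analysis using information theory. In \emph{AISTATS}, 2016.

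\bibitem[S\'ejourn\'e et~al.(2019)]{Sejourne19}
T.~S\'ejourn\'e, J.~Feydy, F.-X. Vialard, A.~Trouv\'e, and G.~Peyr\'e. Sinkhorn divergences for unbalanced optimal transport. arXiv:1910.12958, 2019.

\bibitem[S\'ejourn\'e et~al.(2021)]{Sejourne21}
T.~S\'ejourn\'e, F.-X. Vialard, and G.~Peyr\'e. The unbalanced Gromov Wasserstein distance: conic formulation and relaxation. In \emph{NeurIPS}, 2021.

\bibitem[Tran et~al.(2021)]{Tran21}
Q.~H. Tran, H.~Janati, I.~Redko, R.~Flamary, and N.~Courty. Factored couplings in multi-marginal optimal transport via difference of convex programming. arXiv:2110.00629, 2021.

\bibitem[Tsybakov(2009)]{Tsybakov09}
A.~B. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Vayer(2026)]{Vayer26}
T.~Vayer. On sparsity, extremal structure, and monotonicity properties of Wasserstein and Gromov-Wasserstein optimal transport plans. arXiv:2602.16265, 2026.

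\bibitem[Xu and Raginsky(2017)]{Xu17}
A.~Xu and M.~Raginsky. Information-theoretic analysis of generalization capability of learning algorithms. In \emph{NeurIPS}, 2017.

\end{thebibliography}

\appendix
\section{Appendix}

The first proof below is the entire proof of the interpolation theorem. It uses none of the later ones.

\paragraph{Proof of theorem \ref{main}.} For $y\in(0,1]$, the function $x\mapsto x\log(x/y)$ has second derivative $1/x\ge1$ on $(0,1]$. By Taylor's formula at $y$, it is at least $(x-y)+\frac12(x-y)^2$ on $[0,1]$. Summing over entries gives $\KL(P|Q)\ge\frac12\|P-Q\|^2$ for probability tensors.

\emph{Part 1.} Put $r=\|P_\eps-(P_\eps)_{\#\T}\|$. Then
\begin{equation}\label{chain}
\langle C,P_\eps\rangle+\frac{\eps}{2}r^2
\;\le\;V_\eps\;\le\;V_\infty\;\le\;\langle C,(P_\eps)_{\#\T}\rangle
\;\le\;\langle C,P_\eps\rangle+\|C\|\,r .
\end{equation}
The first inequality is the bound just proved. The second and third come from \eqref{round}: the penalty vanishes on $U_\T$, and $(P_\eps)_{\#\T}\in U_\T$. The fourth is Cauchy-Schwarz.

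Comparing the two ends gives $r\le2\|C\|/\eps$, and substituting this back gives \eqref{rates}. In particular $V_\eps\to V_\infty$. The set $U(\mu)$ is closed and the map $P\mapsto P_{\#\T}$ is polynomial. So, by \eqref{rates}, any cluster point $P$ as $\eps\to\infty$ satisfies $P=P_{\#\T}\in U_\T$ and $\langle C,P\rangle=V_\infty$.

\emph{Part 2.} For every $P\in U(\mu)$,
\[
V_0\le\langle C,P_\eps\rangle\le V_\eps\le\langle C,P\rangle+\eps\,\KL(P|P_{\#\T}),
\]
and the divergence on the right is finite. Letting $\eps\to0$ and then taking the infimum over $P$ shows that $V_\eps$ and $\langle C,P_\eps\rangle$ both tend to $V_0$. Any cluster point therefore lies in $U(\mu)$ and has cost $V_0$. \qed

\paragraph{Proof of proposition \ref{general}.} Pinsker's inequality \citep[Lemma 2.5]{Tsybakov09} states that $\KL(P|Q)\ge2\sup_A|P(A)-Q(A)|^2$ for probability measures on any measurable space. Property \eqref{round} still holds, so $V_\eps\le V_\infty$. For $P\in U(\mu)$ and $\tau=\sup_A|P(A)-P_{\#\T}(A)|$,
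\[
V_\infty\le\langle C,P_{\#\T}\rangle\le\langle C,P\rangle+\Delta\tau
\le\langle C,P\rangle+2\eps\tau^2+\frac{\Delta^2}{8\eps}
\le J_\eps(P)+\frac{\Delta^2}{8\eps}.
\]
Taking the infimum over $P$ gives the bound.

For sharpness, take $N=M=2$, uniform marginals on $\{-1,1\}$ and $C(x,y)=-xy$, so that $\Delta=2$ and $V_\infty=0$. For small $t$, the coupling $(1+txy)/4$ has cost $-t$, and its divergence from its rounding is
\[
\tfrac12\big[(1+t)\log(1+t)+(1-t)\log(1-t)\big]=\tfrac12t^2+O(t^4).
\]
The choice $t=1/\eps$ gives $V_\infty-V_\eps\ge\Delta^2/(8\eps)-O(\eps^{-3})$ as $\eps\to\infty$. \qed

\paragraph{Proof of proposition \ref{tight}.} Let $(Q_s,Q_f)$ be optimal for COOT. The entries of $\xi=Q_s-Q_f$ sum to zero and $\Lambda$ is symmetric, so
\[
2\,\mathrm{GW}\ge2\,\mathrm{COOT}
=\Lambda(Q_s,Q_s)+\Lambda(Q_f,Q_f)-\Lambda(\xi,\xi)
\ge\Lambda(Q_s,Q_s)+\Lambda(Q_f,Q_f)\ge2\,\mathrm{GW}.
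\]
Equality holds throughout, which proves both claims. \qed

\paragraph{Proof of proposition \ref{equal}.} \emph{Part 1.} Take $\mu_x=\mu_y=(\frac12,\frac12)$ and
\[
C_x=\begin{pmatrix}1&2\\2&1\end{pmatrix},\qquad
C_y=\begin{pmatrix}1&0\\0&1\end{pmatrix},
\qquad\text{so that}\qquad
L_{ijkl}=1_{\{i\ne k\}}+1_{\{j\ne l\}}.
\]
If the entries of $\xi$ sum to zero, then $\Lambda(\xi,\xi)=-\sum_i(\sum_j\xi_{ij})^2-\sum_j(\sum_i\xi_{ij})^2\le0$. The matrix $K_\eps$ is the Kronecker square of $\left(\begin{smallmatrix}1&\theta\\\theta&1\end{smallmatrix}\right)$ with $\theta=e^{-1/\eps}\in(0,1)$, so it is strictly positive definite. Thus (H) holds. However, $\Lambda(Q_s,Q_f)=\frac12+\frac12$ for all couplings $Q_s$ and $Q_f$. Every pair is therefore optimal, including the pair formed by the diagonal and the antidiagonal coupling.

\emph{Part 2.} As in \citet{Tran21}, we compare $P=P_\eps$ with two symmetric plans. Where they cite positivity of the Sinkhorn divergence, we compute directly, following the variational formula of \citet[Proposition 3]{Feydy19} and the kernel lower bound of \citet{Sejourne19}.

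Write $K=K_\eps$, and view $P$ as a matrix $(P_{zw})$ with $z=(i,j)$ and $w=(k,l)$. Its marginals are $p=P_{\#\T_1}$ and $q=P_{\#\T_2}$. Among the nonnegative vectors $u$ with the same support as $p$, minimise
\[
\tfrac12u^\top Ku-\sum_{z:\,p_z>0}p_z\log u_z .
\]
This function is at least $\sum_{z:\,p_z>0}(\frac12K_{zz}u_z^2-p_z\log u_z)$, which tends to $+\infty$ when one of these coordinates tends to $0$ or $\infty$. A minimiser $u$ thus exists, and stationarity gives $u_z(Ku)_z=p_z$ for all $z$. Define $v$ from $q$ in the same way. Note that $u^\top Ku=v^\top Kv=1$.

The plans $R_{zw}=u_zK_{zw}u_w$ and $S_{zw}=v_zK_{zw}v_w$ have marginals $(p,p)$ and $(q,q)$, so they lie in $U(\mu)$. Since $L=-\eps\log K$ entrywise, summing over supports gives
\[
\frac{J_\eps(P)}{\eps}=\sum P_{zw}\log\frac{P_{zw}}{p_zK_{zw}q_w},\qquad
\frac{J_\eps(R)}{2\eps}=\sum p_z\log\frac{u_z}{p_z},\qquad
\frac{J_\eps(S)}{2\eps}=\sum q_w\log\frac{v_w}{q_w}.
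\]
By the optimality of $P$ and the inequality $x\log(x/y)\ge x-y$,
\[
0\ge\frac{2J_\eps(P)-J_\eps(R)-J_\eps(S)}{2\eps}
=\sum P_{zw}\log\frac{P_{zw}}{u_zK_{zw}v_w}
\ge1-u^\top Kv=\tfrac12(u-v)^\top K(u-v).
\]
Strict positive definiteness gives $u=v$, hence $p=q$. This equality passes to cluster points, and theorem \ref{main} and proposition \ref{tight} give the remaining claim.

\emph{Part 3.} Suppose that $n_x,n_y\ge2$, and let $A$ and $B$ be the leading $2\times2$ blocks of $C_x$ and $C_y$. With $\chi=(1,-1)^\top$ and $e=(1,1)^\top$, put
\[
\alpha=\tfrac14e^\top Ae,\qquad s=\tfrac14\chi^\top A\chi,\qquad
\beta=\tfrac14e^\top Be,\qquad t=\tfrac14\chi^\top B\chi .
\]
Applying the CND condition to $\chi\otimes e$, $e\otimes\chi$ and $\chi\otimes\chi$, padded with zeros, gives
\[
32s(\alpha-\beta)+2(A_{11}-A_{22})^2\le0,\qquad
32t(\beta-\alpha)+2(B_{11}-B_{22})^2\le0,\qquad
-32st\le0 .
\]
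The first two inequalities imply $st(\alpha-\beta)^2\le0$. With the third, this forces $s=0$, $t=0$ or $\alpha=\beta$. Consider the $4\times4$ principal block of $L$ indexed by $\{1,2\}^2$.
\begin{itemize}
\item If $s=0$, then $A_{11}=A_{22}$ and $A$ is constant, so rows $(1,1)$ and $(2,1)$ of the block coincide. The case $t=0$ is symmetric.
\item If $\alpha=\beta$, then $A_{11}=A_{22}$ and $B_{11}=B_{22}$. The block has entries $(s\chi_i\chi_k-t\chi_j\chi_l)^2$, so its rows $(1,1)$ and $(2,2)$ coincide.
\end{itemize}
In each case $K_\eps$ has a singular principal submatrix, which contradicts (H). \qed

\end{document}
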